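# A Short Proof of Uniform Consistency for Attributed Unfolded Adjacency Spectral Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform consistency of a dynamic network embedding means that every node, at every time, is placed near its noise-free position. Ceccherini, Gallagher, Jones and Lawson (2025) established this property for attributed unfolded adjacency spectral embedding (AUASE). We give a short proof of their theorem, with the same rate. The embedding of a node is a linear function of its column in the data matrix, so it is enough to compare one linear map with its noise-free counterpart, to first order and in spectral norm. The only tool beyond elementary linear algebra and probability is Bernstein's inequality. No second-order estimate, exchangeability argument or leave-one-out construction is needed.

## 1 Introduction

Unfolded adjacency spectral embedding (Jones and Rubin-Delanchy, 2020) represents a sequence of networks through a single singular value decomposition (SVD), which makes positions comparable across time (Gallagher et al., 2021). AUASE (Ceccherini et al., 2025) extends it to networks whose nodes carry time-varying attributes. The stability guarantees of AUASE rest on one theorem, which bounds the largest error in the embedding of any node.

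The usual obstacle to such a bound is that the estimated singular vectors depend on the noise at each node. Existing proofs isolate a term that is linear in the noise and then control several remainders. They do so through second-order perturbation estimates (Lyzinski et al., 2014), exchangeability of the nodes (Ceccherini et al., 2025), or leave-one-out matrices (Abbe et al., 2020; Modell et al., 2023; Zhu, 2026).

For this theorem the dependence can be ignored. If the expected degrees are at most $\rho n$, a node's column in the data matrix has length of order at most $(\rho n)^{1/2}$. The linear map that sends columns to embeddings is estimated with relative error of order $(\log n/\rho n)^{1/2}$. The product of these is $(\log n)^{1/2}$, which is exactly what the theorem allows. Hence the Cauchy–Schwarz inequality suffices.

The ingredients have precedents. The linear map is the least-squares out-of-sample extension studied by Tang et al. (2013) and Levin et al. (2018), applied here to the observed nodes. Multiplying a row norm by a subspace error appears, for unscaled singular vectors, in Theorem 3.7 of Cape et al. (2019), which is the closest earlier argument we know. Our simplification is to estimate the singular vectors, their scaling and their alignment together, in one first-order inequality (Proposition 1), and to apply it to the whole observed column.

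## 2 Theory & Methods

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The notation $X_n=O_{\mathbb P}(x_n)$ says that $X_n/x_n$ is bounded in probability. The method, the model and the numbered assumptions are those of Ceccherini et al. (2025).

### 2.1 Attributed Unfolded Adjacency Spectral Embedding

At each time $t\in[T]$ one observes a symmetric adjacency matrix $\mathbf A^{(t)}\in\{0,1\}^{n\times n}$ and an attribute matrix $\mathbf C^{(t)}\in\mathbb R^{n\times p}$. For a weight $\alpha\in[0,1]$, put

$$
\mathbf A_C^{(t)}=\begin{pmatrix}(1-\alpha)\mathbf A^{(t)}&\alpha\mathbf C^{(t)}\\ \alpha\mathbf C^{(t)\top}&\mathbf 0\end{pmatrix},
\qquad
\mathbf A_C=\big(\mathbf A_C^{(1)}\mid\cdots\mid\mathbf A_C^{(T)}\big).
$$

Let $\mathbf U_{\mathbf A}\mathbf\Sigma_{\mathbf A}\mathbf V_{\mathbf A}^\top$ be a $d$-truncated SVD of $\mathbf A_C$. The matrix $\mathbf Y_{\mathbf A}=\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{1/2}$ consists of $T$ blocks of $n+p$ rows. The embedding $\hat{\mathbf Y}_{\mathbf A}^{(t)}$ is formed by the first $n$ rows of block $t$.

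### 2.2 Attributed Dynamic Network Model

**Definition 1.** Node $i$ has a latent position $Z_i^{(t)}$ at time $t$. Given all the latent positions, the edges and attributes at time $t$ are independent, with

$$
\mathbf A^{(t)}_{ij}\sim\mathrm{Bernoulli}\big(\rho f(Z_i^{(t)},Z_j^{(t)})\big)\quad(i<j),
\qquad
\rho^{-1/2}\mathbf C^{(t)}_{i\ell}\sim f_\ell(Z_i^{(t)}).
$$

Here $\rho\in(0,1]$, the function $f$ is symmetric with values in $[0,1]$, and $f_\ell(z)$ is a distribution on $\mathbb R$ with mean $\mu_\ell(z)$.

Let $\mathbf P_C=(\mathbf P_C^{(1)}\mid\cdots\mid\mathbf P_C^{(T)})$ be the conditional mean of $\mathbf A_C$ when self-loops are drawn like other edges. We also allow self-loops to be absent, keeping the same $\mathbf P_C$. Applying Section 2.1 to $\mathbf P_C$ defines $\mathbf U_{\mathbf P}$, $\mathbf\Sigma_{\mathbf P}$, $\mathbf V_{\mathbf P}$, $\mathbf Y_{\mathbf P}$ and the noise-free embedding $\hat{\mathbf Y}_{\mathbf P}^{(t)}$.

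### 2.3 Theoretical Results

Throughout, $n\to\infty$ with $d$ fixed.

**Assumption 1 (Low rank).** The entries of the mean factorise as $(\mathbf P_C^{(t)})_{ij}=\phi(Z_i)\phi_t(Z_j^{(t)})^\top$ for maps $\phi,\phi_t$ into $\mathbb R^d$. Here $Z_i=(Z_i^{(1)},\dots,Z_i^{(T)})$, and the $p$ attribute indices carry fixed labels as their positions.

**Assumption 2 (Singular values).** With probability tending to one, $\sigma_i(\mathbf P_C)=\Theta(T^{1/2}\rho n)$ for each $i\in[d]$.

**Assumption 3 (Number of attributes).** $p=O(1)$.

**Assumption 4 (Sparsity).** There is a constant $k$ with $\rho n/\log^k n\to\infty$.

**Assumption 5 (Tails).** For a constant $\beta>0$, a draw $X$ from $f_\ell(z)$ satisfies $\mathbb P(|X-\mu_\ell(z)|>x)\le e^{-\beta x}$ for all $x\ge0$, $\ell$ and $z$.

The original proof also relies on two conventions that are not in this list. We state both, in weaker forms, and keep them in force.

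First, $\log T=O(\log n)$. The original proof imports a bound from Jones and Rubin-Delanchy (2020), who take $T=o(n)$.

Second, the attribute means are of moderate size. Precisely, there is a constant $K$ such that, with probability tending to one,

$$
\text{every column of }\mathbf P_C\text{ has norm at most }K(\rho n)^{1/2}. \tag{1}
$$

This holds if the means $\mu_\ell$ are bounded, or just if $\max_{t,\ell}n^{-1}\sum_i\mu_\ell(Z_i^{(t)})^2$ is bounded. Ceccherini et al. use the stronger column bound $O(\rho n^{1/2})$ in the proof of their Proposition 5(i). Section 3.2 shows that the theorem is false if the means are left unrestricted.

**Theorem 1 (Uniform consistency; Ceccherini et al., 2025).** *Let $r=r_\alpha(1,1/\beta)=1-\alpha+\alpha/\beta$. If Assumptions 1–5 hold, then there are orthogonal $d\times d$ matrices $\mathbf W=\mathbf W_n$ for which*

$$
\max_{t\in[T]}\big\|\hat{\mathbf Y}_{\mathbf A}^{(t)}-\hat{\mathbf Y}_{\mathbf P}^{(t)}\mathbf W\big\|_{2\to\infty}
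=O_{\mathbb P}\!\left(\frac{r\log^{1/2}n}{T^{1/4}\rho^{1/2}n^{1/2}}\right).
$$

The proof is in Appendix A. It covers every real value of $k$, and for $k\ge1$ its constant has no further dependence on $\alpha$ or $\beta$. It does not require the latent positions to be independent or identically distributed, nor the snapshots to be independent of one another.

### 2.4 Stability Properties

Spatial and temporal stability follow from Theorem 1 as in Ceccherini et al. (2025). The short deduction is in Appendix B.

**Lemma 1 (Stability).** *In the setting of Theorem 1, suppose that the node/time pairs $(i,t)$ and $(j,t')$ have the same column in $\mathbf P_C$. Then $\|(\hat{\mathbf Y}_{\mathbf A}^{(t)})_i-(\hat{\mathbf Y}_{\mathbf A}^{(t')})_j\|$ obeys the bound of Theorem 1, uniformly over all such pairs.*

## 3 Comparison and Example

### 3.1 Proof Comparison

The main alternatives to Appendix A are the following.

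- **Ceccherini et al. (2025)** use five propositions and a corollary. They align the left and right singular vectors jointly, prove second-order bounds for the alignment, and estimate four remainder matrices. One remainder is split into three more and needs the exchangeability argument. Here, Proposition 1 and a degree bound replace these steps.
- **Lyzinski et al. (2014)** give a short proof for a single graph with distinct non-zero eigenvalues. It quotes two second-order lemmas, and its rate has $\log n$ in place of $\log^{1/2}n$.
- **Cape et al. (2019, Theorem 3.7)** bound unscaled singular vectors through a four-term decomposition. To reach an embedding, one must still bound the subspace angles and pass the alignment through $\mathbf\Sigma_{\mathbf A}^{1/2}$.
- **Zhu (2026)** treats unfolded embeddings of autoregressive networks without attributes, using a leave-one-out argument. This gives the rate $(\log n/n)^{1/2}$, which is sharper when $\rho\to0$, provided that $\rho n^{1/2}/\log n\to\infty$.

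### 3.2 An Example with Unbounded Means

Take $T=p=1$ and $\alpha=\rho=\beta=1$. Let $f_1(z)$ be the standard Laplace distribution centred at $z$, and give every node the latent position $n^{1/2}$. Assumptions 1–5 hold with $d=2$, but (1) fails. Appendix C shows that the error is then at least of order $n^{-1/2}\log n$ for every $\mathbf W$, which exceeds the rate in Theorem 1. Any proof of the theorem must therefore restrict the means in some way.

## 4 Conclusion

Uniform consistency of AUASE follows from one first-order perturbation inequality and three applications of Bernstein's inequality. The perturbation inequality is deterministic, so it can be reused for other noise models.

A limitation is that our bounds on the two terms of the error have the same order. The argument therefore gives neither a central limit theorem nor the sharper dependence on $\rho$ available from leave-one-out methods.

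# Supplementary Material

## A Proof of Theorem 1

Write $\mathbf E=\mathbf A_C-\mathbf P_C=(\mathbf E^{(1)}\mid\cdots\mid\mathbf E^{(T)})$. When the $d$th singular values are positive, define

$$
\mathbf B_{\mathbf A}=\mathbf U_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{-1/2},
\qquad
\mathbf B_{\mathbf P}=\mathbf U_{\mathbf P}\mathbf\Sigma_{\mathbf P}^{-1/2},
$$

so that $\mathbf Y_{\mathbf A}=\mathbf A_C^\top\mathbf B_{\mathbf A}$ and $\mathbf Y_{\mathbf P}=\mathbf P_C^\top\mathbf B_{\mathbf P}$. For a pair $(i,t)\in[n]\times[T]$, let $\mathbf a$ and $\mathbf e$ be the $i$th columns of $\mathbf A_C^{(t)}$ and $\mathbf E^{(t)}$. The row we must bound is

$$
\big(\hat{\mathbf Y}_{\mathbf A}^{(t)}-\hat{\mathbf Y}_{\mathbf P}^{(t)}\mathbf W\big)_i
=\mathbf a^\top(\mathbf B_{\mathbf A}-\mathbf B_{\mathbf P}\mathbf W)+\mathbf e^\top\mathbf B_{\mathbf P}\mathbf W. \tag{2}
$$

**Proposition 1.** *Let $\mathbf A=\mathbf P+\mathbf E$ be any real matrices with $\operatorname{rank}\mathbf P=d$ and $s=\min\{\sigma_d(\mathbf A),\sigma_d(\mathbf P)\}>0$. Then some orthogonal $\mathbf W$ satisfies*

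$$
\|\mathbf B_{\mathbf A}-\mathbf B_{\mathbf P}\mathbf W\|\le(2+d/2)\,s^{-3/2}\|\mathbf E\|.
$$

*Proof.* Put $\mathbf H=\mathbf U_{\mathbf P}^\top\mathbf U_{\mathbf A}$ and $\mathbf R=\mathbf U_{\mathbf A}-\mathbf U_{\mathbf P}\mathbf H$. Obtain $\mathbf W$ from an SVD of $\mathbf H$ by replacing every singular value with $1$. Then

$$
\mathbf B_{\mathbf A}-\mathbf B_{\mathbf P}\mathbf W
=\mathbf R\mathbf\Sigma_{\mathbf A}^{-1/2}
+\mathbf B_{\mathbf P}(\mathbf H-\mathbf W)
+\mathbf U_{\mathbf P}\big(\mathbf H\mathbf\Sigma_{\mathbf A}^{-1/2}-\mathbf\Sigma_{\mathbf P}^{-1/2}\mathbf H\big).
$$

Since $\mathbf U_{\mathbf A}=\mathbf A\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{-1}$ and $(\mathbf I-\mathbf U_{\mathbf P}\mathbf U_{\mathbf P}^\top)\mathbf P=\mathbf 0$, we have

$$
\mathbf R=(\mathbf I-\mathbf U_{\mathbf P}\mathbf U_{\mathbf P}^\top)\mathbf E\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{-1},
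\qquad\text{so}\qquad \|\mathbf R\|\le\|\mathbf E\|/s.
$$

Since $\mathbf H^\top\mathbf H+\mathbf R^\top\mathbf R=\mathbf I$, each singular value $h$ of $\mathbf H$ satisfies $0\le1-h\le1-h^2\le\|\mathbf R\|^2\le\|\mathbf R\|$. Thus $\|\mathbf H-\mathbf W\|\le\|\mathbf R\|$, and each of the first two terms has norm at most $s^{-3/2}\|\mathbf E\|$.

For the third term, let $(\sigma_i,u_i,v_i)$ and $(\sigma_j',u_j',v_j')$, with $i,j\in[d]$, be the singular triples of $\mathbf P$ and $\mathbf A$. Multiply the identity $\mathbf A\mathbf A^\top-\mathbf P\mathbf P^\top=\mathbf E\mathbf A^\top+\mathbf P\mathbf E^\top$ by $u_i^\top$ on the left and by $u_j'$ on the right to get

$$
(\sigma_j'^2-\sigma_i^2)\,\mathbf H_{ij}=\sigma_j'\,u_i^\top\mathbf Ev_j'+\sigma_i\,v_i^\top\mathbf E^\top u_j'.
$$

Dividing by $\sigma_j'+\sigma_i$ gives $|\sigma_j'-\sigma_i|\,|\mathbf H_{ij}|\le\|\mathbf E\|$. The function $x^{-1/2}$ has Lipschitz constant $\tfrac12s^{-3/2}$ on $[s,\infty)$, so

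$$
\big|\big(\mathbf H\mathbf\Sigma_{\mathbf A}^{-1/2}-\mathbf\Sigma_{\mathbf P}^{-1/2}\mathbf H\big)_{ij}\big|
=\big|\sigma_j'^{-1/2}-\sigma_i^{-1/2}\big|\,|\mathbf H_{ij}|
\le\tfrac12s^{-3/2}\|\mathbf E\|.
$$

The norm of a $d\times d$ matrix is at most $d$ times its largest absolute entry, which completes the proof. ∎

The bound on $\mathbf R$ is the low-rank case of the classical argument of Davis and Kahan (1970) and Wedin (1972). Handling square roots entry by entry is also standard; see Proposition 4 of Ceccherini et al. (2025).

From now on we condition on latent positions for which (1) holds and

$$
\sigma_d(\mathbf P_C)\ge\sigma_*:=cT^{1/2}\rho n.
$$

For a suitable constant $c>0$ this event has probability tending to one, and on it $\mathbf P_C$ has rank $d$ by Assumption 1. All estimates below are uniform over such positions. Put $L=\log(n^2T)=\Theta(\log n)$. We write $x\lesssim y$ if $x\le Cy$ for all large $n$, with $C$ depending only on $c$, $K$ and $d$.

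**Proposition 2.** *With probability $1-O(1/n)$, the following hold for all pairs $(i,t)\in[n]\times[T]$ at once:*

(i) $\|\mathbf E\|\lesssim r\sqrt T\,\big(\sqrt{\rho nL}+L\big)$;

(ii) $\|\mathbf U_{\mathbf P}^\top\mathbf e\|\lesssim r\big(\sqrt L+L/\sqrt{\rho n}\big)$;

(iii) $\|\mathbf a\|\lesssim\sqrt{\rho n}+(1+r)\sqrt L$.

*Proof.* If self-loops are absent, the diagonal of $\mathbf E^{(t)}$ is deterministic, with entries in $[-r\rho,0]$. It contributes at most $r\sqrt T$ to (i) and $r$ to (ii), so we may replace it by zero there.

Every other entry $\xi$ of $\mathbf E^{(t)}$ has mean zero and satisfies

$$
\mathbb E|\xi|^q\le q!\,\rho r^q\qquad(q=2,3,\dots). \tag{3}
$$

Indeed, the left side is at most $(1-\alpha)^q\rho$ for an edge. For an attribute it is at most $q!\,\rho^{q/2}(\alpha/\beta)^q$, by Assumption 5.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2). Let $\mathbf X_j$ be independent, centred, symmetric $m\times m$ matrices with $\mathbb E\mathbf X_j^q\preceq\tfrac12q!\,\kappa^{q-2}\mathbf S_j^2$ for all integers $q\ge2$, where the $\mathbf S_j$ are fixed symmetric matrices. Then, for $x\ge0$,

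$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_j\mathbf X_j\Big)\ge x\Big)\le m\exp\left(\frac{-x^2}{2\|\sum_j\mathbf S_j^2\|+2\kappa x}\right).
$$

Let the $\xi_j$ be independent centred variables satisfying (3). Let the $\mathbf M_j$ be fixed symmetric $m\times m$ matrices with $\|\mathbf M_j\|\le b$ and $\|\sum_j\mathbf M_j^2\|\le\nu$. Since $\pm\mathbf M_j^q\preceq b^{q-2}\mathbf M_j^2$, the inequality applies to $\mathbf X_j=\pm\xi_j\mathbf M_j$ with $\kappa=rb$ and $\mathbf S_j=r\sqrt{2\rho}\,\mathbf M_j$. It gives

$$
\Big\|\sum_j\xi_j\mathbf M_j\Big\|\le2r\big(\sqrt{\rho\nu L}+bL\big)
\quad\text{with probability at least }1-2me^{-L}. \tag{4}
$$

(i) Expand $\mathbf E^{(t)}$ over its entries on and above the diagonal. The coefficient of entry $(j,l)$ is the matrix with ones at $(j,l)$ and $(l,j)$ and zeros elsewhere. The squares of these matrices sum to $(n+p)\mathbf I$. Apply (4) with $b=1$ and $m=\nu=n+p$, and use $\|\mathbf E\|^2\le\sum_t\|\mathbf E^{(t)}\|^2$.

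(ii) Each $\mathbf P_C^{(t)}$ is symmetric, so by (1) the rows of $\mathbf P_C$ have norm at most $K\sqrt{T\rho n}$. The entries of $\mathbf U_{\mathbf P}=\mathbf P_C\mathbf V_{\mathbf P}\mathbf\Sigma_{\mathbf P}^{-1}$ are therefore at most $b=K/(c\sqrt{\rho n})$ in absolute value. For each column $u$ of $\mathbf U_{\mathbf P}$, apply (4) to $u^\top\mathbf e$ with this $b$ and $m=\nu=1$.

(iii) The first $n$ entries of $\mathbf a$ lie in $[0,1]$ and have means at most $\rho$. By (4) with $m=b=1$ and $\nu=n$,

$$
\sum_{j\le n}\mathbf a_j^2\le\sum_{j\le n}\mathbf a_j\le\rho n+2r\big(\sqrt{\rho nL}+L\big)\le\big(\sqrt{\rho n}+(1+r)\sqrt L\big)^2.
$$

By Assumption 5, each of the last $p$ entries is within $r\sqrt\rho\,L$ of its mean, except with probability at most $e^{-L}$. By (1), these entries then have norm at most $K\sqrt{\rho n}+r\sqrt{p\rho}\,L\lesssim\sqrt{\rho n}$.

The failure probabilities sum to $O(nTe^{-L})=O(1/n)$. ∎

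**Proof of Theorem 1.** We work on the event of Proposition 2. Let $\Lambda\ge1$ be a large constant depending only on $c$, $K$ and $d$.

*The main case: $\rho n\ge\Lambda(1+r)^2L$.* If $k\ge1$, this holds for all large $n$. Proposition 2 becomes

$$
\frac{\|\mathbf E\|}{\sigma_*}\lesssim r\sqrt{\frac{L}{\rho n}}\le\Lambda^{-1/2},
\qquad
\|\mathbf U_{\mathbf P}^\top\mathbf e\|\lesssim r\sqrt L,
\qquad
\|\mathbf a\|\lesssim\sqrt{\rho n}.
$$

For $\Lambda$ large enough, Weyl's inequality gives $\sigma_d(\mathbf A_C)\ge\sigma_*-\|\mathbf E\|\ge\sigma_*/2$. Take $\mathbf W$ from Proposition 1, applied to $\mathbf A_C$ and $\mathbf P_C$. Every row (2) then has norm

$$
\lesssim\frac1{\sqrt{\sigma_*}}\left(\|\mathbf a\|\,\frac{\|\mathbf E\|}{\sigma_*}+\|\mathbf U_{\mathbf P}^\top\mathbf e\|\right)
\lesssim r\sqrt{\frac L{\sigma_*}}.
$$

Since $\sigma_*=cT^{1/2}\rho n$ and $L=O(\log n)$, this is the required bound.

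*The remaining case: $\rho n<\Lambda(1+r)^2L$.* This is needed only if $k<1$ is admitted in Assumption 4. We show that each embedding separately satisfies the bound.

For fixed unit vectors $u,v$, the variable $u^\top\mathbf E^{(t)}v$ has variance at most $4\rho r^2$ by (3), and its mean is at most $r\rho$ in absolute value. Hence $\mathbb E|u^\top\mathbf E^{(t)}v|\le3r\sqrt\rho$. The norms of the $T$ blocks of a column of $\mathbf V_{\mathbf P}$ sum to at most $\sqrt T$, so

$$
\mathbb E\|\mathbf U_{\mathbf P}^\top\mathbf E\mathbf V_{\mathbf P}\|\le3d^2r\sqrt{\rho T}=o(\sigma_*),
$$

because $\rho n^2\to\infty$ for every $k$. By Markov's inequality, with probability tending to one,

$$
\sigma_d(\mathbf A_C)\ge\sigma_d(\mathbf U_{\mathbf P}^\top\mathbf A_C\mathbf V_{\mathbf P})\ge\sigma_*-\|\mathbf U_{\mathbf P}^\top\mathbf E\mathbf V_{\mathbf P}\|\ge\sigma_*/2.
$$

By Proposition 2(iii) and (1), the rows $\mathbf a^\top\mathbf B_{\mathbf A}$ and $(\mathbf a-\mathbf e)^\top\mathbf B_{\mathbf P}$ of the two embeddings both have norm $\lesssim(1+r)\sqrt{L/\sigma_*}$. Since $r\ge\min\{1,1/\beta\}$, we have $1+r\le(2+\beta)r$. The required bound thus holds with $\mathbf W=\mathbf I$.

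In both cases, averaging over the latent positions completes the proof. ∎

## B Proof of Lemma 1

As $\mathbf Y_{\mathbf P}=\mathbf P_C^\top\mathbf B_{\mathbf P}$, equal columns of $\mathbf P_C$ give equal rows of $\mathbf Y_{\mathbf P}\mathbf W$. By the triangle inequality, the two estimated rows differ by at most twice the left side of the bound in Theorem 1. ∎

## C Details of the Example of Section 3.2

The attribute vector $x$ has entries $x_i=n^{1/2}+\xi_i$, where the $\xi_i$ are independent standard Laplace variables, and

$$
\mathbf A_C=\begin{pmatrix}\mathbf 0&x\\x^\top&0\end{pmatrix}.
$$

Both non-zero singular values equal $\|x\|$, and the right singular space is spanned by $(x/\|x\|,0)$ and $(\mathbf 0,1)$. Row $i$ of $\hat{\mathbf Y}^{(1)}_{\mathbf A}$ therefore has norm $|x_i|/\|x\|^{1/2}$.

Replacing $x$ by its mean shows that both non-zero singular values of $\mathbf P_C$ equal $n$, and that every row of $\hat{\mathbf Y}^{(1)}_{\mathbf P}\mathbf W$ has norm $1$. Assumption 1 holds with $\phi(z)=(z,0)$ and $\phi_1(z)=(0,z)$ on nodes, and with the values $(0,1)$ and $(1,0)$, respectively, on the attribute label. Assumptions 2–5 are immediate.

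With probability tending to one, $\|x\|\le2n$, some $\xi_i$ exceeds $\tfrac12\log n$, and some $\xi_j$ lies in $[-1,0]$. The norms of rows $i$ and $j$ of $\hat{\mathbf Y}^{(1)}_{\mathbf A}$ then differ by at least $\log n/(2\sqrt{2n})$. One of these norms differs from $1$ by at least half that amount, so for every orthogonal $\mathbf W$,

$$
\big\|\hat{\mathbf Y}^{(1)}_{\mathbf A}-\hat{\mathbf Y}^{(1)}_{\mathbf P}\mathbf W\big\|_{2\to\infty}\ge\frac{\log n}{4\sqrt{2n}}.
$$
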